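# A short proof of the limit laws of isotonic estimation for grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The piecewise linear isotonic estimator of a non-increasing density, computed from counts in classes of width $h$, has different limit laws according as $n^{1/3}h$ tends to infinity, to a positive constant, or to zero. A short proof of all three is given, at an interior point where the density has a negative derivative. The first also requires $nh^5\to0$ and a second order smoothness condition. The proof rests on one maximal inequality and the finite dimensional central limit theorem.

*MSC:* 62G07; 62G20

*Keywords:* Asymptotic distribution; Counts; Doob's inequality; Least concave majorant; Reversed martingale

## 1. Introduction

Consider a random sample $X_1,\dots,X_n$ from a non-increasing density $f$ on $[0,\infty)$. If the sample is recorded exactly, $f$ may be estimated by the slope of the least concave majorant (LCM) of the empirical distribution function, as in Grenander (1956) and Prakasa Rao (1969). Here the data are grouped into classes of width $h$, so that all that is recorded is

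$$n_j=\#\{i:(j-1)h<X_i\le jh\},\qquad j=1,2,\dots. \tag{1}$$

Woodroofe and Zhang (1999) proposed a piecewise linear, approximate maximum likelihood estimator for this case, and Zhang et al. (2001) found its limit distributions at a point where $f$ is smooth and $f'<0$. Their main result has three parts. The limit is normal if $nh^3\to\infty$ and $nh^5\to0$, is a functional of a Gaussian sequence if $h=cn^{-1/3}$, and agrees with that of Grenander's estimator if $h=o(n^{-1/3})$.

Their proof has two localization arguments and three convergence arguments. It draws on the strong approximation of Komlós et al. (1975) and on a maximal inequality and a functional limit theorem of Kim and Pollard (1990). Tang et al. (2012), who found the same three cases for current status data, also treat them separately. For ungrouped data, the usual short proof starts from the switching relation of Groeneboom (1985). It then needs a rate theorem, weak convergence of a local process, uniqueness of the limiting maximizer, and the argmax theorem. See van der Vaart and Wellner (1996, Section 3.2) and Durot and Lopuhaä (2018).

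In this paper all three parts are derived from one inequality for nested sets, itself a direct consequence of Doob's inequality. Applied to growing intervals, it localizes the estimator in all three cases, and the normal limit follows at once. Applied to the complements of shrinking intervals, it reduces a fine grid to finitely many points, so that the two cube root limits have a single proof. No preliminary rate of convergence, entropy bound, strong approximation or argmax theorem is needed, and all weak convergence takes place in Euclidean space. For the cube root limits, $f$ need only have a negative derivative at the one point where it is estimated.

The ingredients are known, and the contribution lies in their arrangement. The reversed martingale is classical (Shorack and Wellner, 1986), and Groeneboom et al. (1999) combined it with concavity to bound the tails of the inverse of Grenander's estimator. Lemma 3.1 adapts their idea. The switching relation is used below as a comparison of extrema over two half lines, as in Cator (2008). Replacing a maximum by one over a coarse grid goes back to Erdős and Kac (1946); see also Loynes (1970) for reversed martingales. That isotonization has no effect on wide classes is the idea behind the normal limit in Zhang et al. (2001), and appears earlier in Kiefer and Wolfowitz (1976).

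The estimator and the inequality are presented in Section 2, localization in Section 3, and the limit laws in Section 4.

## 2. Counts

Write $\mu$ and $F$ for the distribution and distribution function of $X_1$, and $\mu_n$ and $F_n$ for their empirical versions. Call $x_j=jh$ the knots and $y_j=x_j+h/2$ the midpoints, $j\ge0$. Let $G_n$ and $G$ agree with $F_n$ and $F$ at the knots and be linear in between. Then $G_n$ is determined by the counts, and $G=EG_n$ is concave.

Let $x_m$ be the first knot at which $F_n=1$, and put $Y_n=\{0,y_0,\dots,y_{m-1},x_m\}$. The estimator $\bar f_n$ is linear between knots, and $\bar f_n(x_j)$ is the slope at $x_j$ of the LCM of the restriction of $G_n$ to $Y_n$. With the notation $g[u,v]=(g(v)-g(u))/(v-u)$, this is

$$\bar f_n(x_j)=\min_{u\in Y_n,\ u<x_j}\ \max_{v\in Y_n,\ v>x_j}G_n[u,v],\qquad 0<j<m, \tag{2}$$

which is Eq. (2) of Zhang et al. (2001).

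**Lemma 2.1.** *Let $A_0\subseteq A_1\subseteq\cdots$ be Borel sets and $p=\mu(A_0)$. If $np(1-p)\ge1$, then for every $\eta>0$,*

$$P\left\{\sup_{j\ge0}\left|\frac{\mu_n(A_j)}{\mu(A_j)}-1\right|>\eta\right\}\le\frac4{\eta^4}\left(\frac{1-p}{np}\right)^2 .$$

**Proof.** Let $R_j=\mu_n(A_j)/\mu(A_j)-1$ and fix $J$. Given the counts in $A_{j+1},\dots,A_J$, the count in $A_j$ is binomial with $n\mu_n(A_{j+1})$ trials and success probability $\mu(A_j)/\mu(A_{j+1})$. So $R_J,R_{J-1},\dots,R_0$ is a martingale, and Doob's inequality gives $P\{\max_{j\le J}|R_j|>\eta\}\le\eta^{-4}ER_0^4$. A binomial variable with variance $v\ge1$ has fourth central moment at most $3v^2+v\le4v^2$. Take $v=np(1-p)$, divide by $(np)^4$, and let $J\to\infty$. □

## 3. Localization

From now on $h=h_n\to0$, and $\xi>0$ is a fixed point at which $f'(\xi)$ exists and is negative. This forces $f(\xi)>0$. Write

$$\sigma^2=f(\xi),\qquad b=-f'(\xi),\qquad L(x)=\sigma^2-b(x-\xi).$$

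There is a $\delta>0$ with $F(\xi+\delta)<1$, so $P\{x_m>\xi+\delta\}\to1$. We work on this event without further mention. On it, the points of $Y_n$ in $(0,\xi+\delta)$ are exactly the midpoints in that interval.

For midpoints $y$ and $y'$, the difference $G(y')-G(y)$ is the average of the two integrals of $f$ from $y\pm h/2$ to $y'\pm h/2$. If $w\to0$ and $h=O(w)$, then $f-L=o(w)$ within $O(w)$ of $\xi$. Hence, uniformly over midpoints in such a range,

$$G(y')-G(y)=(y'-y)\,L\!\left(\frac{y+y'}2\right)+o(w^2). \tag{3}$$

**Lemma 3.1.** *Let $y$ be a midpoint and $w$ a positive multiple of $h$, both non-random, with $y-\xi=O(h)$, $w\to0$ and $nw\to\infty$. For all large $n$, with probability at least $1-C(nw^3)^{-2}$,*

$$G_n(u)-G_n(y)-L(y)(u-y)\le-\tfrac14bw|u-y|\quad\text{for all }u\in Y_n\text{ with }|u-y|\ge w. \tag{4}$$

*Here $C$ depends only on $\sigma$ and $b$.*

**Proof.** For each of the two knots $x=y\pm h/2$, apply Lemma 2.1 to $A_j=(x,x+w+jh]$ and to $A_j=(x-w-jh,x]$, with $\eta=bw/(8\sigma^2)$. In all four cases $p\sim\sigma^2w$, so the exceptional events have total probability at most $C(nw^3)^{-2}$. Suppose that none of them occurs.

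For $u$ as in (4), $|G_n(u)-G_n(y)|$ is the average of $\mu_n(A)$ over two of these intervals. They run from $y\pm h/2$ to $u\pm h/2$ if $u$ is a midpoint, and to $u$ if $u$ is a knot (in which case $|u-y|\ge w+h/2$). The same holds for $G$ and $\mu$. So $G_n[y,u]$ lies between $(1-\eta)G[y,u]$ and $(1+\eta)G[y,u]$. By the concavity of $G$ and (3),

$$\begin{aligned}
G_n[y,u]&\le(1+\eta)\,G[y,y+w]=L(y)-\tfrac38bw+o(w)&&\text{if }u\ge y+w,\\
G_n[y,u]&\ge(1-\eta)\,G[y-w,y]=L(y)+\tfrac38bw+o(w)&&\text{if }u\le y-w.
\end{aligned}$$

The remainders are non-random and do not involve $u$. Multiplying by $u-y$ gives (4). □

## 4. Asymptotic distributions

Define $k=k_n$ by $x_k<\xi\le x_{k+1}$, and let $\alpha_n=(x_{k+1}-\xi)/h$, so that

$$\bar f_n(\xi)=\alpha_n\bar f_n(x_k)+(1-\alpha_n)\bar f_n(x_{k+1}). \tag{5}$$

Let $W$ be a standard two-sided Brownian motion with $W(0)=0$. For a scale $r=r_n\to0$ with $nr\to\infty$, put

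$$W_n(t)=(n/r)^{1/2}\{(F_n-F)(x_k+rt)-(F_n-F)(x_k)\}.$$

This is a sum of $n$ independent centered terms, each bounded by $(nr)^{-1/2}\to0$. If $s_n\to s$ and $t_n\to t$, the covariance of $W_n(s_n)$ and $W_n(t_n)$ tends to $\sigma^2\min(|s|,|t|)$ when $st>0$, and to zero otherwise. So, by Lindeberg's central limit theorem,

$$(W_n(t_{n1}),\dots,W_n(t_{nq}))\Rightarrow\sigma\,(W(t_1),\dots,W(t_q))\quad\text{whenever }t_{ni}\to t_i,\ \ i=1,\dots,q. \tag{6}$$

### 4.1. $n^{1/3}h\to\infty$

**Theorem 4.1.** *Suppose that $nh^3\to\infty$, $nh^5\to0$, and $f(x)=L(x)+O((x-\xi)^2)$ as $x\to\xi$, as is the case if $f''(\xi)$ exists. Then*

$$\left(\frac{2nh}{1-\alpha_n+\alpha_n^2}\right)^{1/2}(\bar f_n(\xi)-f(\xi))\Rightarrow N(0,f(\xi)).$$

**Proof.** Apply Lemma 3.1 with $w=h$ at $y=y_{k-1},y_k,y_{k+1}$. With probability tending to one, each of the three points $(y,G_n(y))$ lies on a line that dominates $G_n$ on all of $Y_n$. The LCM then passes through these points, and

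$$\bar f_n(\xi)=\alpha_nG_n[y_{k-1},y_k]+(1-\alpha_n)G_n[y_k,y_{k+1}]=\frac{\alpha_nn_k+n_{k+1}+(1-\alpha_n)n_{k+2}}{2nh}.$$

The remainder in (3) is now $O(h^3)$, so the mean of the right side is

$$\alpha_nL(x_k)+(1-\alpha_n)L(x_{k+1})+O(h^2)=f(\xi)+o((nh)^{-1/2}).$$

By (6) with $r=h$, the three counts, centered and divided by $(nh)^{1/2}$, converge to independent $N(0,\sigma^2)$ variables. The vector $\frac12(\alpha_n,1,1-\alpha_n)$ has squared length $(1-\alpha_n+\alpha_n^2)/2$. The assertion follows along every subsequence on which $\alpha_n$ converges, and therefore along the whole sequence. □

### 4.2. $n^{1/3}h\to c<\infty$

Suppose that $c_n=n^{1/3}h\to c\in[0,\infty)$. Let $T=c\mathbb Z$ if $c>0$ and $T=\mathbb R$ if $c=0$, and define

$$Z(t)=\tfrac12\sigma\{W(t+c)+W(t)-W(c)\}-\tfrac12bt(t+c),\qquad t\in T.$$

The sample counterparts are $T_n=n^{1/3}(Y_n-y_k)$ and

$$Z_n(t)=n^{2/3}\{G_n(y_k+n^{-1/3}t)-G_n(y_k)\}-n^{1/3}f(x_k)\,t .$$

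On any bounded interval, $T_n$ agrees with $c_n\mathbb Z$ for large $n$. Take $r=n^{-1/3}$ in $W_n$. By (3) and $f(x_k)=L(x_k)+o(h)$,

$$Z_n(t)=\tfrac12\{W_n(t+c_n)+W_n(t)-W_n(c_n)\}-\tfrac12bt(t+c_n)+o(1), \tag{7}$$

where the remainder is non-random and uniform over bounded $t\in c_n\mathbb Z$.

For real $a$, let

$$S^\pm(a)=\sup\{Z(t)-at:\ t\in T,\ \pm t>0\},$$

and define $S_n^\pm(a)$ in the same way from $Z_n$ and $T_n$. The $S^\pm(a)$ are finite, because $W(t)/t\to0$ a.s. as $|t|\to\infty$.

**Lemma 4.2.** *If $n^{1/3}h\to c\in[0,\infty)$, then $S_n^\pm(a)\Rightarrow S^\pm(a)$, jointly for both signs and any finite set of values of $a$.*

**Proof.** Fix an integer $M\ge1$. If $c>0$, let $d=c$ and $d_n=c_n$. If $c=0$, let $d=M^{-2}$ and $d_n=c_n\lceil d/c_n\rceil$. In both cases $d_n$ is a multiple of $c_n$ and $d_n\to d$. Put $K_n=M^3d_n$ and $K=M^3d$, and note that $K\to\infty$ with $M$.

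Let $S_{n,M}^\pm(a)$ be the maximum of $Z_n(t)-at$ over the points $t=\pm jd_n$, $1\le j\le M^3$, and define $S_{\infty,M}^\pm(a)$ likewise from $Z$ and $d$. By (6) and (7), $S_{n,M}^\pm(a)\Rightarrow S_{\infty,M}^\pm(a)$ jointly. By the continuity of $W$, $S_{\infty,M}^\pm(a)\to S^\pm(a)$ a.s. as $M\to\infty$. Also $S^\pm_{n,M}(a)\le S^\pm_n(a)$ for large $n$. By the usual approximation theorem (Billingsley, 1968, Theorem 4.2), it is therefore enough to show that, for each $a$ and $\varepsilon>0$,

$$\lim_{M\to\infty}\limsup_{n\to\infty}P\{S_n^\pm(a)>S_{n,M}^\pm(a)+3\varepsilon\}=0. \tag{8}$$

First consider the points of $T_n$ with $|t|\ge K_n$. Apply Lemma 3.1 with $y=y_k$ and $w=n^{-1/3}K_n$. Since $n^{1/3}(L(y_k)-f(x_k))\to-bc/2$, it gives

$$Z_n(t)-at\le\{|a|+\tfrac12bc-\tfrac14bK+o(1)\}\,|t|$$

at all these points, outside an event of probability at most $CK_n^{-6}$. If $M$ and then $n$ are large, the right side is below $-K$. So these points contribute at most $CK^{-6}+P\{S_{\infty,M}^\pm(a)\le-K\}$ to the upper limit in (8), and this tends to zero as $M\to\infty$. If $c>0$, no other points were omitted from $S_{n,M}^\pm(a)$, and (8) is proved.

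If $c=0$, divide $[-K_n,K_n]$ into $2M^3$ blocks $[s,s+d_n]$. For one such block put $x=x_k+n^{-1/3}s$, and let $A_j$ be the *complement* of the possibly empty interval $(x,\ x+n^{-1/3}(d_n+c_n)-jh]$. Then $1-\mu(A_0)\sim\sigma^2dn^{-1/3}$ and

$$|\mu_n(A_j^c)-\mu(A_j^c)|\le|\mu_n(A_j)/\mu(A_j)-1|.$$

So Lemma 2.1, with $\eta=\varepsilon n^{-2/3}$, gives

$$\limsup_{n\to\infty}P\left\{\max_{t\in c_n\mathbb Z\,\cap\,[s,\,s+d_n+c_n]}|W_n(t)-W_n(s)|>\varepsilon\right\}\le\frac{4\sigma^4d^2}{\varepsilon^4}.$$

The sum of these bounds over all blocks is $8\sigma^4/(\varepsilon^4M)$, which tends to zero. Outside these events, (7) shows that $Z_n(t)-at$ varies by at most $2\varepsilon+(bM+|a|)/M^2+o(1)$ over the points of $T_n$ in any one block. This is less than $3\varepsilon$ if $M$ and then $n$ are large. The endpoint of each block farther from zero is among the points $\pm jd_n$, so (8) follows. □

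Now let

$$U_n=n^{1/3}(\bar f_n(x_k)-f(x_k)),\qquad U_n'=n^{1/3}(\bar f_n(x_{k+1})-f(x_k)),$$

and, with $s$ and $t$ ranging over $T$,

$$V=\inf_{s<0}\ \sup_{t\ge0}Z[s,t],\qquad V'=\inf_{s\le0}\ \sup_{t>0}Z[s,t]. \tag{9}$$

By (2), $U_n$ and $U_n'$ are given by (9) with $Z_n$ and $T_n$ in place of $Z$ and $T$.

**Theorem 4.3.** *If $n^{1/3}h\to c\in[0,\infty)$, then $V$ and $V'$ are finite a.s., and $(U_n,U_n')\Rightarrow(V,V')$.*

**Proof.** Let

$$D(a)=\max\{S^+(a),0\}-S^-(a),\qquad D'(a)=S^+(a)-\max\{S^-(a),0\},$$

and define $D_n$ and $D_n'$ likewise. For $s<t$, the sign of $Z[s,t]-a$ is that of $(Z(t)-at)-(Z(s)-as)$. Since $Z(0)=0$,

$$D(a)<0\ \text{ implies }\ V\le a,\qquad D(a)>0\ \text{ implies }\ V\ge a. \tag{10}$$

For the same reason, and because $T_n$ is finite, $U_n\le a$ if and only if $D_n(a)\le0$. The same statements hold for the primed quantities.

Almost surely, the suprema $S^\pm(a)$ are attained for every $a$. If $c>0$, this holds because $Z(t)/|t|\to-\infty$. If $c=0$, use in addition that $\limsup W(t)/|t|=\infty$ as $t\to0$ from either side, which gives

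$$S^\pm(a)>0=Z(0)\quad\text{for all }a\qquad(c=0). \tag{11}$$

As the maximizers are non-zero, $S^+$ is strictly decreasing and $S^-$ is strictly increasing, and both are unbounded above. So $D$ and $D'$ decrease strictly from $+\infty$ to $-\infty$, and each changes sign at exactly one point. By (10), these points are $V$ and $V'$.

If $a$ and $a'$ are not atoms of $V$ and $V'$, respectively, it follows that $D(a)$ and $D'(a')$ are a.s. non-zero and have the signs of $V-a$ and $V'-a'$. By Lemma 4.2,

$$P\{U_n\le a,\ U_n'\le a'\}\to P\{D(a)\le0,\ D'(a')\le0\}=P\{V\le a,\ V'\le a'\}.$$

Such pairs $(a,a')$ are dense in the plane, and the theorem follows. □

**Corollary 4.4.** *If $n^{1/3}h\to c\in[0,\infty)$, then along any subsequence on which $\alpha_n\to\alpha\in[0,1]$,*

$$n^{1/3}(\bar f_n(\xi)-f(\xi))\Rightarrow\alpha V+(1-\alpha)(V'-cf'(\xi)).$$

**Proof.** By (5) and $\xi-x_k=(1-\alpha_n)h$, the left side equals $\alpha_nU_n+(1-\alpha_n)(U_n'-cf'(\xi))+o(1)$. □

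For $c>0$, Brownian scaling shows that $\{Z(c\ell):\ell\in\mathbb Z\}$ is distributed as

$$\tfrac12\sqrt{cf(\xi)}\,\{W(\ell+1)+W(\ell)-W(1)\}+\tfrac12f'(\xi)c^2(\ell^2+\ell),\qquad \ell\in\mathbb Z.$$

So $V$ and $V'$ are the limits that appear in Theorem 4.3 and Corollary 4.4 of Zhang et al. (2001).

### 4.3. $n^{1/3}h\to0$

**Theorem 4.5.** *If $h=o(n^{-1/3})$, then*

$$n^{1/3}(\bar f_n(\xi)-f(\xi))\Rightarrow\inf_{s<0}\ \sup_{t\ge0}\frac{Z(t)-Z(s)}{t-s},$$

*where $Z(t)=\sqrt{f(\xi)}\,W(t)+\frac12f'(\xi)t^2$, $t\in\mathbb R$.*

**Proof.** Here $c=0$. By (11), $D=D'$, and so $V=V'$ a.s. The limit in Corollary 4.4 is then $V$, whatever the value of $\alpha$, and every subsequence has a further subsequence on which $\alpha_n$ converges. □

Theorem 4.5 is Theorem 4.6 of Zhang et al. (2001), where the factor $n^{1/3}$ is misprinted as $n^{-1/3}$. Theorems 4.1 and 4.3 and Corollary 4.4 contain their results with the same numbers. They assume that $f'$ exists and is bounded away from zero near $\xi$ and, in the first two cases, that $f$ is twice differentiable there. These assumptions imply the ones used here.
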